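# Sample Complexity of Specific-to-General Learning for Temporal Events with Random Irrelevant Propositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fern, Givan, and Siskind learn event definitions in the temporal logic AMA by forming the least-general generalization of positive examples. We determine how many examples their learner needs in a random model. An event with boundedly many phases and relevant propositions is observed for $L$ time points, together with $n$ irrelevant propositions that flip independently at a fixed rate. For timelines of at most $k\ge3$ states and $\ln^2 n\le L\le\exp(n^{o(1)})$, the logarithm of the number of examples is

$$\Theta\Big(\min\Big\{L,\ k\ln n\cdot\ln\Big(2+\frac{L}{k\ln n}\Big)\Big\}\Big),$$

whatever the target. For $L=n^{\Theta(1)}$, two states need $O(\log n)$ examples, three need $n^{\Theta(\log n)}$, and unrestricted timelines need $e^{\Theta(L)}$. In the last case we find the first two terms of the exponent. The lower bounds extend to every distribution-free learner that uses only positive examples. For fixed $k\ge3$, $L=n^{\Theta(1)}$, no negation, and between $\ln^3n$ and polynomially many examples, we also show that the smallest $k$-AMA formula for the learned definition has superpolynomial size.

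## 1. Introduction

A recording of an event contains more than the event. While a hand picks up a block, other objects touch, separate, and move. A learner that sees only positive examples must discover that these things do not matter, and its only evidence is that they vary between examples. For static conjunctions this happens quickly, since an irrelevant attribute is discarded the first time it is false. In a temporal language, irrelevant propositions can also form patterns over time, and a pattern may hold in nearly every example by chance.

We study this effect for the learner of Fern, Givan, and Siskind (2002), whom we cite as FGS. Their language AMA consists of conjunctions of *timelines*, which are sequences of conjunctive states. Their learner returns the least-general generalization (LGG) of the examples. The implementation limits timelines to $k$ states and performed best with $k=3$. FGS bound the worst-case cost of subsumption and generalization. They study the number of examples experimentally, and they report that the learned formulas stay small when the target has a compact definition.

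We show how far this behavior can extend when irrelevant propositions are present. Our examples have length $L$. Each contains an event of bounded complexity and $n$ independently flipping *distractors*. Put $r=\lfloor(k-1)/2\rfloor$. For $L=n^{\Theta(1)}$, the results are as follows.

- **Short timelines.** For fixed $k\ge3$, the learner rejects almost all new positive examples until it has seen $n^{(1/2-o(1))r\log_2L}$ examples. It accepts almost all after $n^{(1+o(1))r\log_2L}$. For $k=3$, neither constant can be improved.
- **Long timelines.** With no limit on $k$, the threshold is $\exp\big(hL(1-\frac{\ln\ln n+O(1)}{\ln n})\big)$, where $e^{-h}$ is the probability that a distractor keeps its value for one step.
- **Other learners.** Both lower bounds apply to every distribution-free positive-only learner. For a random three-state target, no learner with polynomially many positive examples beats guessing on a balanced test set, although three negative examples identify the target with high probability.
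- **Size.** For fixed $k\ge3$, without negation, and with between $\ln^3n$ and polynomially many examples, the smallest $k$-AMA formula for the learned definition has $n^{(1+o(1))r\log_2L}$ timelines with high probability.

The first two results hold under all three treatments of negation that FGS consider.

Section 2 gives the ideas informally, and Section 3 defines the setting. Section 4 proves the sample-complexity bounds. Section 5 treats other learners, formula size, and arbitrary distributions. Sections 6 and 7 discuss related work and summarize.

## 2. Overview

The learner keeps every timeline that is true in all the training examples. A timeline that fails with probability $q$ is therefore kept for about $1/q$ examples. Our lower bounds show that almost every example violates *some* timeline for which $q$ is tiny.

Consider $\mathbf{true};s;\mathbf{true}$, where $s$ is a set of $d$ distractors. This timeline says that the members of $s$ are all true together at some time. It fails with probability about $\exp(-L2^{-d})$. There are about $n^d$ choices of $s$, so a typical example should violate one of them once $L2^{-d}$ drops below $d\ln n$. The violated timeline then has failure probability $n^{-\Theta(d)}$, where $d\approx\log_2(L/\ln n)$.

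With $2r+1$ states we can cut the example into $r$ windows and choose a set for each. With enough states, each window can have logarithmic length, and a single distractor is false throughout it. A second example is then nearly as unlikely to violate the timeline as it is to keep one distractor false from start to finish.

The upper bounds must handle all timelines, including those that mix distractors with relevant propositions. We show that timelines that use distractors heavily are refuted early, and that the others are few.

## 3. Events, Examples, and the Learner

Results are numbered in a single sequence, and the lemmas are proved in Appendix A. We write $\log$ for $\log_2$.

### 3.1 AMA Syntax and Semantics

A *model* of length $L$ assigns a truth value to each proposition at each time $1,\dots,L$. A *literal* is a proposition or its negation. A *state* is a consistent set of literals, and $\mathbf{true}$ is the empty state. A state *holds* at a time if all its literals are true then.

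A *timeline* $s_1;\dots;s_k$ *covers* a model if there are nonempty intervals $[a_i,b_i]$ such that $a_1=1$, $b_k=L$, $a_{i+1}\in\{b_i,b_i+1\}$, and $s_i$ holds throughout $[a_i,b_i]$. Otherwise the model *violates* the timeline. Repeating a state does not change the meaning, so a timeline with at most $k$ states can be padded to exactly $k$.

An *AMA formula* is a conjunction of timelines. It is *$k$-AMA* if each timeline has at most $k$ states. We allow $k=\infty$.

### 3.2 The Learner

FGS use three modes for negation. We say that a timeline *survives* a training set $S$ in the following cases.

- In mode N (full negation), it survives if it covers every member of $S$.
- In mode BN (boundary negation), it survives if it covers every member of $S$ when negative literals are counted as false at all times but the first and last.
- In mode P (no negation), it survives if it covers every member of $S$ and has no negative literals.

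**Definition 1.** The *learned definition* $H_k(S)$ is the conjunction of all surviving timelines with at most $k$ states.

The output of the FGS algorithm is equivalent to $H_k(S)$. Each timeline that it outputs survives. Conversely, each surviving timeline with at most $k$ states subsumes an output timeline, by their Proposition 4, Theorem 21, and definition of the $k$-cover. Their Lemma 26 transfers this to negative literals. Our results therefore do not depend on how the LGG is computed.

### 3.3 Random Distractors

The propositions are divided into a set $R$ of *relevant* propositions and a set $Q$ of $n$ *distractors*. A *phase* of a model is a maximal interval on which no relevant proposition changes.

**Definition 2.** Fix $f\in(0,1/2]$ and an integer $g\ge1$. The distribution $\mu$ on models of length $L$ is generated as follows.

- The relevant part is drawn from an arbitrary distribution on models with at most $g$ phases.
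- Each distractor starts from a fair coin and changes value with probability $f$ at each step. The distractors are independent of each other and of the relevant part.

Put $\beta=1-f$ and $h=\ln(1/\beta)$.

The target may be any formula over $R$ that covers these examples. When $f=1/2$ the distractor values are independent bits, and when $f$ is small they persist over time.

Let $\mathrm{FN}_k(m)$ be the probability that $H_k(S)$ rejects $w$, where $w$ and the $m$ members of $S$ are drawn independently from $\mu$. The *sample complexity* $m_k$ is the least $m$ with $\mathrm{FN}_k(m)\le1/2$. The rate $\mathrm{FN}_k(m)$ is nonincreasing in $m$. It is nondecreasing in $k$ and along the modes P, BN, N.

All limits are taken as $n\to\infty$ with $f$, $g$, and $|R|$ fixed, and hidden constants may depend on these three. The numbers $L,k,m$ and the distribution of the relevant part may vary with $n$.

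### 3.4 Basic Concepts and Properties

The *failure rate* $q(\Phi)$ of a timeline $\Phi$ is the probability that a random example violates it. The first lemma holds for any distribution of examples.

**Lemma 1.**

(a) *Suppose that, with probability at least $1-\eta$, an example violates some timeline with at most $k$ states and failure rate at most $\delta$. Then $\mathrm{FN}_k(m)\ge1-\eta-m\delta$ in mode N. This holds in every mode if the timelines have no negative literals.*

(b) *Suppose that a family of timelines defines at most $M$ different sets of examples. The probability that some member covers all of $S$ but not $w$ is at most $M/m$.*

**Definition 3.** The *chain* $\langle s_1,\dots,s_r\rangle$ is the timeline $\mathbf{true};s_1;\mathbf{true};\dots;s_r;\mathbf{true}$, which has $2r+1$ states.

A chain covers a model exactly when there are times $a_1\le\dots\le a_r$ such that $s_i$ holds at $a_i$. Hence it is violated exactly when there are

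$$1=t_0\le t_1\le\dots\le t_r=L+1\quad\text{such that each }s_i\text{ holds nowhere in }[t_{i-1},t_i).\tag{1}$$

Indeed, (1) forces $a_i\ge t_i$ by induction. Conversely, for a violated chain, let $t_i$ be the first time from $t_{i-1}$ onward at which $s_i$ holds, or $L+1$ if there is none.

The next two lemmas bound failure rates from above and below.

**Lemma 2.** *The following hold for all $d\ge d_0(f)$.*

(a) *Let $s,s'$ be $d$-subsets of $Q$ with $|s\cap s'|=j$. The probability that neither holds anywhere in a given interval of $\ell\ge d^6$ points is at most*
$$\exp\big(-(2-2^{j-d})(1-3/d^2)\,\ell2^{-d}\big).$$

(b) *If $L\ge d^6$, a chain of $r$ $d$-subsets of $Q$ has failure rate at most $d^r\exp(-(1-4/d)L2^{-d})$.*

**Lemma 3.**

(a) *A $d$-subset of $Q$ holds nowhere in a given interval of $\ell$ points with probability at least $(1-2^{-d})^\ell$.*

(b) *If $s,s'\subseteq Q$ are disjoint and $|s|+|s'|=D\ge1$, then $q(\mathbf{true};s;s';\mathbf{true})\ge\exp(-4L2^{-D})$.*

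Negating a distractor at all times preserves $\mu$. So the bounds for one state, or for two states on disjoint distractors, also hold with negative literals.

## 4. Sample Complexity

We first treat timelines with far fewer than $L/\ln n$ states, and then long timelines. Finally we consider examples that are exponentially long.

### 4.1 Short Timelines

The lower bound needs sets of distractors that never hold in a given window.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. Suppose that $d\to\infty$, $d=n^{o(1)}$, $\ell\ge d^6$, and $\ell2^{-d}\le(1-\varepsilon)d\ln n$. Let $Q'\subseteq Q$ have at least $\lfloor n^{1-\varepsilon/2}\rfloor$ members. Let $Z$ count the $d$-subsets of $Q'$ that hold nowhere in a given interval of $\ell$ points. Then $\mathbb E Z^2=(1+o(1))(\mathbb EZ)^2$. In particular, $Z>0$ with probability $1-o(1)$.*

For the upper bound, call a timeline *$D$-narrow* if its first and last states mention no distractor, and any two adjacent states together mention fewer than $D$ distractors.

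**Lemma 5.** *Let $D\ge1$. If $m\ge2D\ln(4n)\exp(4L2^{-D})$, then with probability $1-o(1)$ every surviving timeline is $D$-narrow. For $k\ge3$ and $r=\lfloor(k-1)/2\rfloor$, there are at most $3^{k|R|}(9n)^{rD}$ $D$-narrow timelines with $k$ states, and each mentions at most $rD$ distractors.*

**Theorem 6.** *Let $k\ge3$, $r=\lfloor(k-1)/2\rfloor$, and $x=L/(r\ln n)$. Suppose that $x\to\infty$ and $\ln L=n^{o(1)}$. Put*
$$T=r\,\ln n\,\log x .$$
*For every fixed $\varepsilon\in(0,1/2)$, in every mode,*
$$\mathrm{FN}_k(m)\to1\ \text{ if }m\le e^{(1/2-\varepsilon)T},\qquad \mathrm{FN}_k(m)\to0\ \text{ if }m\ge e^{(1+\varepsilon)T}.$$

**Proof:** For the lower bound, let $\ell=\lceil L/r\rceil$. Let $d$ be the least positive integer for which $y=\ell2^{-d}$ is at most $(1-\varepsilon)d\ln n$. Then $d2^d=\Theta(x)$, so $d=(1+o(1))\log x$. By minimality,

$$y>\tfrac12(1-\varepsilon)(d-1)\ln n.\tag{2}$$

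In particular $\ell=y2^d\ge d^6$ for large $n$, so Lemma 4 applies.

Cover $[1,L]$ by $r$ consecutive windows of $\ell$ points, running the distractors past time $L$ if necessary. Choose $\lfloor n^{\varepsilon/2}\rfloor$ disjoint groups of $\lfloor n^{1-\varepsilon/2}\rfloor$ distractors. For a given window, each group contains a $d$-subset that holds nowhere in the window with probability at least $1/2$. The groups are independent. So the probability that some window has no such subset is at most $r2^{-\lfloor n^{\varepsilon/2}\rfloor}$, which is $o(1)$ because $r\le L$.

By (1), an example therefore violates a chain of $r$ $d$-subsets with probability $1-o(1)$. Such a chain has at most $k$ states. By (2),
$$L2^{-d}=(1-o(1))ry\ge(\tfrac12-\tfrac\varepsilon2-o(1))T.$$
Also $d^r=e^{o(T)}$. Lemma 2(b) shows that the chain has failure rate at most $e^{-(1/2-\varepsilon/2-o(1))T}=o(1/m)$. Lemma 1(a) gives the lower bound.

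For the upper bound, take $D=\lceil\log x\rceil$. Then $L2^{-D}\le r\ln n=o(T)$, so Lemma 5 requires only $e^{o(T)}$ examples. Since $k\le4r$, the number of $D$-narrow timelines with $k$ states is at most $e^{(1+o(1))T}$. Lemma 1(b) gives $\mathrm{FN}_k(m)\le o(1)+e^{(1+o(1))T}/m$. □

For $k\le2$ every state is first or last. Some distractor literal survives in such a state with probability at most $4n2^{-m}$. Only boundedly many timelines remain, so $m_k=O(\log n)$.

The factor of two in Theorem 6 arises because $d$ is an integer. It reflects a real oscillation in the sample complexity.

**Proposition 7.** *Let $R=\emptyset$ and $k=3$. Fix $c\in(1/2,1)$, and take $d=\lceil\log n\rceil$ and $L=\lceil c\,2^dd\ln n\rceil$. Then $\ln m_3=(c+o(1))T$ in every mode.*

**Proof:** Here $T=(1+o(1))d\ln n$. By Lemmas 2 and 3, a chain $\langle s\rangle$ with $d$ literals has failure rate $n^{-(c+o(1))d}$. By Lemma 4, almost every example violates such a chain with $s\subseteq Q$. Lemma 1(a) gives the lower bound.

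Now let $m\ge n^{(c+\varepsilon)d}$ for a fixed $\varepsilon>0$. With probability $1-o(1)$, none of these at most $(2n)^d$ chains survives, and no literal survives in a first or last state. Every surviving three-state timeline is then $\langle s\rangle$ with $|s|\le d-1$. An example that violates one of these also violates one with $|s|=d-1$. By Lemma 2, this has probability at most $(2n)^{d-1}n^{-(2c-o(1))d}=o(1)$. □

### 4.2 Long Timelines

When states are plentiful, we use chains of single literals.

**Lemma 8.** *Let $\Phi=\langle\lambda_1,\dots,\lambda_K\rangle$, where the $\lambda_i$ are distractor literals and $1\le K\le L$. Then $q(\Phi)\le\binom{L+K}{K}\beta^{L-K}$. If consecutive literals are different, then also $q(\Phi)\ge\binom{L-1}{K-1}\beta^Lf^{2K}$.*

There are infinitely many timelines, so the upper bound needs a measure of complexity other than length.

**Definition 4.** List the distractor literals of a timeline state by state, in a fixed order within each state. Replace each run of equal literals by one copy. The result is the *distractor word* of the timeline.

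**Example 1.** Let $a$ be relevant and let $p,p'$ be distractors. The timeline $a;(a\wedge p);\mathbf{true};(p\wedge p');\neg p$ has distractor word $p,p',\neg p$.

If the distractor word begins with $\lambda_1,\dots,\lambda_K$, then the timeline implies $\langle\lambda_1,\dots,\lambda_K\rangle$. A long word thus makes a timeline easy to refute. Short words leave few possibilities.

**Lemma 9.** *There is a constant $C_0=C_0(g,|R|)$ such that the timelines whose distractor words have fewer than $K$ letters define at most $(C_0n)^K$ different sets of models with at most $g$ phases.*

**Theorem 10.** *Let $L\ge\ln^2n$ and $3hL/\ln n\le k\le\infty$. In modes P and BN, assume also that $L=o(2^n)$. Put*
$$U=hL\Big(1-\frac{\ln\ln n}{\ln n}\Big).$$
*There is a constant $C$ such that*
$$\mathrm{FN}_k(m)\to1\ \text{ if }m\le e^{U-CL/\ln n},\qquad \mathrm{FN}_k(m)\to0\ \text{ if }m\ge e^{U+CL/\ln n}.$$

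**Proof:** Call an integer $K$ *critical* if
$$K=\frac{hL}{\ln n}\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big).$$
Since $L\ge\ln^2n$, rounding does not affect this condition. For critical $K$, the estimates $(a/b)^b\le\binom ab\le(ea/b)^b$ show that both binomial coefficients in Lemma 8 have logarithm $K\ln\ln n+O(K)$. Moreover,

$$hL-K\ln\ln n=U+O(L/\ln n).\tag{3}$$

So both bounds in Lemma 8 are $e^{-U+O(L/\ln n)}$.

*Lower bound.* Let $b=\lfloor(\ln n-2\ln\ln n)/h\rfloor$, so that $n\beta^b\ge\ln^2n$. Cut $[1,L]$ into $\lceil L/b\rceil$ windows of at most $b$ points. Call a window *bad* if no distractor is false throughout it. This has probability at most
$$(1-\beta^b/2)^n\le\exp(-\tfrac12\ln^2n).$$
By Markov's inequality, at most $L/n$ windows are bad, with probability $1-o(1)$.

Split the bad windows into single points. At each point some distractor literal is false. If $L=o(2^n)$, then with probability $1-o(1)$ a positive one is false at every point, since all distractors are true at a given time with probability $2^{-n}$.

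We now have a partition into at most $K_1=\lceil L/b\rceil+\lfloor bL/n\rfloor$ intervals, each with a literal that is false throughout it. By (1), the example violates the chain of these literals. The integer $K_1$ is critical, so $2K_1+1\le k$ for large $n$. The upper bound in Lemma 8 increases with $K$, so the chain has failure rate at most $e^{-U+O(L/\ln n)}$. For large $C$ this is $o(1/m)$, and Lemma 1(a) applies.

*Upper bound.* It suffices to treat mode N with $k=\infty$. Let
$$K_2=\Big\lfloor\frac{hL}{\ln n+\ln\ln n}\Big\rfloor,$$
which is critical. Consider the chains of $K_2$ distractor literals in which consecutive literals differ. There are at most $(2n)^{K_2}=e^{O(L)}$ of them. For large $C$, Lemma 8 shows that each satisfies
$$m\,q(\Phi)\ge e^{2L/\ln n}\ge L^2,$$
where we use $\ln L\le\sqrt L\le L/\ln n$. Each therefore survives with probability at most $e^{-L^2}$, and with probability $1-o(1)$ none survives.

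In that case every surviving timeline has a distractor word with fewer than $K_2$ letters. By Lemmas 9 and 1(b),
$$\mathrm{FN}_\infty(m)\le o(1)+(C_0n)^{K_2}/m .$$
Finally $K_2\ln n\le hL-K_2\ln\ln n$, so (3) gives $(C_0n)^{K_2}\le e^{U+O(L/\ln n)}$. □

The two theorems determine the order of the exponent for every $k\ge3$.

**Corollary 11.** *Let $\ln^2n\le L\le\exp(n^{o(1)})$ and $3\le k\le\infty$. In every mode,*
$$\ln m_k=\Theta\Big(\min\Big\{L,\ k\ln n\cdot\ln\Big(2+\frac L{k\ln n}\Big)\Big\}\Big),$$
*where the minimum is read as $L$ when $k=\infty$.*

**Proof:** By passing to subsequences, we may assume that $x=L/(r\ln n)$ either tends to infinity or is bounded. In the first case $T=o(L)$, and Theorem 6 gives the claim.

In the second case the minimum is $\Theta(L)$, and Theorem 10 gives $\ln m_k\le\ln m_\infty=O(L)$. Suppose that $\ln m_k=o(L)$ along a subsequence. Choose $x'\to\infty$ so slowly that $x'=o(L/\ln n)$ and $\ln m_k\le L/x'$. Then $r'=\lfloor L/(x'\ln n)\rfloor$ eventually lies between $1$ and $r$. Theorem 6 gives $\ln m_k\ge\ln m_{2r'+1}=\Omega(L\log x'/x')$, a contradiction. □

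### 4.3 Very Long Examples and Negation

So far the three modes have behaved alike. They separate when $L$ passes $2^n$, which shows that the length restriction in Theorem 10 is needed.

**Proposition 12.** *Let $R=\emptyset$ and $L/2^n\to\infty$. In modes P and BN, $m_\infty=O(\log n)$.*

**Proof:** A distractor is true at both ends of an example with probability at least $1/4$. After $O(\log n)$ examples, therefore, with probability $1-o(1)$ no surviving timeline has a negative literal, and each begins and ends with $\mathbf{true}$.

By Lemma 2(a) with $s=s'=Q$, almost every example has a time at which all distractors are true. Any timeline of the above form covers such an example, because all its interior states can be placed at that time. □

For $R=\emptyset$, the unrestricted learner thus needs $\exp(\Theta(2^n/n))$ examples at $L=\lfloor2^n/n\rfloor$ in every mode. At $L=n2^n$ it needs $O(\log n)$ examples with boundary negation and $\exp(\Theta(n2^n))$ with full negation.

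## 5. Extensions

### 5.1 Other Positive-Only Learners

A *positive-only learner* is any randomized map from $m$ positive examples to a classifier. We do not restrict its running time or its hypothesis language. A *distribution-free* learner must have small false-negative and false-positive rates for every target and every pair of distributions on positive and negative examples.

**Proposition 13.** *Let $m$ be in the lower-bound range of Theorem 6 or Theorem 10. Suppose that a positive-only learner trained on $\mu$ accepts a fresh example with probability at least $\alpha$. Then there are a timeline $\Phi$ over $Q$, with at most $k$ states and $q(\Phi)=o(1/m)$, and a model $w$ violating $\Phi$, with the following property. When trained on $\mu$ conditioned on $\Phi$, the learner accepts $w$ with probability at least $\alpha-o(1)$.*

**Proof:** Both lower-bound proofs show that, with probability $1-o(1)$, an example $w$ violates such a timeline $\Phi$. By averaging, one such $w$ is accepted with probability at least $\alpha-o(1)$ after training on $\mu$. Conditioning each training example on $\Phi$ changes the distribution of the training set by at most $m\,q(\Phi)=o(1)$ in total variation. □

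If the original target is $\Psi$, then the conditioned examples are positive for $\Psi\wedge\Phi$, and $w$ is negative for it. So no distribution-free positive-only learner for $k$-AMA escapes our lower bounds.

This argument chooses the negative example adversarially. For three states, that is unnecessary.

**Theorem 14.** *In the setting of Theorem 6, let $R=\emptyset$, $k=3$, and $\varepsilon\le1/10$, and let $d$ be as in its proof. Let the target be $\langle s\rangle$ for a uniformly random $d$-subset $s$ of $Q$. Draw positive and negative examples from $\mu$ conditioned on satisfying and on violating the target.*

(a) *For every learner given $m\le e^{(1/2-\varepsilon)T}$ positive examples, the expected false-negative and false-positive rates sum to $1+o(1)$.*

(b) *Three negative examples determine $s$ with probability $1-o(1)$.*

**Proof:** (a) The target has failure rate $o(1/m)$. At a cost of $o(1)$ in total variation, we may therefore replace the training set by $m$ examples from $\mu$, independent of $s$. For the same reason, a positive test example is within $o(1)$ of $\mu$.

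Averaged over $s$, a negative test example has density $Z/\mathbb EZ$ with respect to $\mu$, where $Z$ is as in Lemma 4 with $Q'=Q$. That lemma gives $\mathbb E|Z/\mathbb EZ-1|=o(1)$. So the learner accepts positive and negative test examples with the same probability, up to $o(1)$.

(b) Let $y=L2^{-d}$. By (2), $y\ge(0.45-o(1))d\ln n$. Suppose that $|s\cap s'|=d-i$ with $i\ge1$. By Lemmas 2(a) and 3(a), a negative example also violates $\langle s'\rangle$ with probability at most $\exp(-(1-2^{-i}-o(1))y)$.

There are at most $dn$ sets $s'$ with $i=1$ and at most $n^d$ others. The expected number of $s'\ne s$ for which all three examples violate $\langle s'\rangle$ is thus at most
$$dn\,e^{-(3/2-o(1))y}+n^de^{-(9/4-o(1))y}.$$
This is $o(1)$, because $0.45\cdot9/4>1$. □

### 5.2 The Size of the Learned Definition

FGS (Section 5.5) expect large $k$-AMA generalizations to arise mainly when the target has no compact definition. With random distractors they arise for targets of constant size, and no pruning that preserves the meaning can avoid them.

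**Theorem 15.** *Fix $k\ge3$ and let $r=\lfloor(k-1)/2\rfloor$. Let $L=n^{\Theta(1)}$ and $\ln^3n\le m\le\exp(L^{o(1)})$. In mode P, with probability $1-o(1)$, the smallest negation-free $k$-AMA formula equivalent to $H_k(S)$ has $n^{(1+o(1))r\log L}$ timelines.*

**Proof:** Apply Lemma 5 with $D=\lceil\log L\rceil$. With probability $1-o(1)$ all surviving timelines are $D$-narrow, which gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,1)$ and let $d=\lfloor(1-\varepsilon)\log L\rfloor$. By Lemma 2(b), some chain of $r$ $d$-subsets fails to survive with probability at most
$$m\,n^{rd}d^r\exp(-(1-o(1))L^\varepsilon)=o(1).$$
Assume that all these chains survive and that all survivors are $D$-narrow. Let $\Psi$ be a negation-free $k$-AMA formula equivalent to $H_k(S)$. Its timelines cover $S$, so they are $D$-narrow.

Given such a chain $\langle s_1,\dots,s_r\rangle$, build a model $v$ with $r$ windows. For each $p\in s_i$, window $i$ has one point, at which $p$ is the only false proposition. By (1), $v$ violates the chain. It therefore violates some timeline $\Phi$ of $\Psi$.

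We claim that $\Phi$ mentions every member of $s_1\cup\dots\cup s_r$. Its first and last states contain only relevant propositions, so they hold throughout $v$. If $\Phi$ omitted some $p\in s_i$, all its interior states would hold at the point for $p$, and $\Phi$ would cover $v$.

A timeline of $\Psi$ mentions at most $rD$ distractors, so it can serve in this way for at most $2^{r^2D}=n^{O(1)}$ chains. Hence $\Psi$ has at least
$$\binom nd^r n^{-O(1)}=n^{(1-\varepsilon-o(1))r\log L}$$
timelines. Since $\varepsilon$ was arbitrary, the theorem follows. □

### 5.3 Arbitrary Distributions

For comparison, we determine the exponent when the examples may come from any distribution.

**Proposition 16.** *Fix $k\ge3$. In mode P, the largest value of $m_k$ over all distributions on models with $n$ propositions is $2^{(k-2)n+O(\log n)}$. Models of length $O(n)$ suffice for the lower bound.*

**Proof:** Suppose that $w$ violates a surviving $k$-state timeline. If the first state is nonempty, keep only its member whose initial run of truth in $w$ is shortest. Treat the last state symmetrically. The result still survives and is still violated by $w$. There are at most $(n+1)^22^{(k-2)n}$ such timelines, so Lemma 1(b) gives the upper bound.

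For the lower bound, let $j=k-2$. Reserve propositions $c_1,\dots,c_j$, and let $V$ contain the rest. For each tuple $\sigma=(s_1,\dots,s_j)$ of $\lfloor|V|/2\rfloor$-subsets of $V$, put
$$\Phi_\sigma=\mathbf{true};(c_1\wedge s_1);\dots;(c_j\wedge s_j);\mathbf{true}.$$
The model $w_\sigma$ has one segment of $j$ points for each pair $(i,p)$ with $p\in s_i$. At point $u$ of this segment the true propositions are $c_u$ and the members of $V$, except that $p$ is false when $u=i$.

The propositions $c_u$ ensure that $\Phi_{\sigma'}$ covers $w_\sigma$ exactly when its interior states match one segment. This happens exactly when some $s_i\setminus s_i'$ is nonempty, that is, when $\sigma'\ne\sigma$. Take the uniform distribution on the $w_\sigma$. Lemma 1(a) applies with $\eta=0$ and $\delta=\binom{|V|}{\lfloor|V|/2\rfloor}^{-j}$. □

## 6. Related Work

### 6.1 Learning from Positive Examples

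The FGS learner is an instance of the closure algorithm for intersection-closed classes (Natarajan, 1987; Helmbold, Sloan, & Warmuth, 1990). Worst-case limits on positive-only learning go back to Kearns, Li, Pitt, and Valiant (1987) and Shvaytser (1990), and Proposition 13 uses the standard indistinguishability argument from this literature. Ten Cate, Funk, Jung, and Lutz (2023) show that most-specific fitting of description-logic concepts is not sample-efficient. These lower bounds choose the target and distribution adversarially. Theorems 6 and 10 hold for every target in our random model and come with matching upper bounds.

The closest average-case analyses that we know concern static conjunctions (Pazzani & Sarrett, 1992; Reischuk & Zeugmann, 1999). There, uniformly random irrelevant attributes disappear after logarithmically many examples, as in our case $k\le2$.

Lee, Mehrotra, and Zampetakis (2026) learn all classes of finite VC dimension from positive examples and a smooth reference distribution. They measure error under the unlabeled distribution, where our rare negative examples would have negligible weight. Section 5.1 measures error on the two classes separately.

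### 6.2 Learning Temporal Patterns

Mascle, Fijalkow, and Lagarde (2023) prove hardness results for fitting temporal formulas. Ryzhikov, Wolter, and Zakharyaschev (2026) analyze most-specific fitting path queries, which are close to our chains. Roy et al. (2022) give algorithms for learning temporal properties from positive examples. This work concerns the computation of a formula from given data. We know of no earlier bounds on the sample complexity of the AMA learner. The size lower bound of FGS (Theorem 17) uses two specially constructed timelines and unbounded $k$, whereas Theorem 15 concerns typical data and fixed $k$.

Several of our tools are borrowed. Lemma 1(b) is the Occam argument (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987). Lemma 4 adapts the second-moment analysis of dominating sets in random graphs (Wieland & Godbole, 2001) to values that are correlated in time. The construction of an absent subsequence from letters missing in successive windows is related to the arch factorization of Hébrard (1991).

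## 7. Conclusion

We have given matching bounds on the exponent of the number of examples that the FGS learner needs to discard random distractors. Table 1 summarizes the results for examples of polynomial length.

| States per timeline | Sample complexity | Source |
|---|---|---|
| $k\le2$ | $O(\log n)$ | Section 4.1 |
| fixed $k\ge3$ | between $n^{(1/2-o(1))r\log L}$ and $n^{(1+o(1))r\log L}$ | Theorem 6 |
| $3\le k=o(L/\ln n)$ | $\exp\Theta\big(k\ln n\cdot\ln\frac{L}{k\ln n}\big)$ | Theorem 6 |
| $k=\Omega(L/\ln n)$ | $e^{\Theta(L)}$ | Corollary 11 |
| $k\ge3hL/\ln n$ | $\exp\big(hL(1-\frac{\ln\ln n+O(1)}{\ln n})\big)$ | Theorem 10 |

Table 1: Sample complexity in the model of Definition 2, for $L=n^{\Theta(1)}$ and any mode. Here $r=\lfloor(k-1)/2\rfloor$.

The bounds rise sharply from two states to three, and they agree for three and four. The false-negative rates measured by FGS have a similar shape: for *stack*, they are 0.12, 0.45, and 0.47. Their data do not come from our model, however, and our results are asymptotic. We have not treated distractors that depend on each other or on the event.

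## Appendix A. Omitted Proofs

**Proof of Lemma 1.** (a) Given $w$, choose one violated timeline of the stated kind. Since $S$ is independent of $w$, this timeline covers all of $S$ with probability at least $1-m\delta$.

(b) A set of examples whose complement has probability $q$ contains all of $S$ and misses $w$ with probability $q(1-q)^m\le1/m$. Sum over the $M$ sets. □

**Proof of Lemma 2.** Given the present value of a distractor, each value has probability $(1\pm(1-2f)^u)/2$ after $u\ge1$ steps. This is at most $\beta$.

Consider a block of $B=d^4$ consecutive points, and condition on all distractor values before it. For each of its last $B-d^2$ points $t$, let $E_t$ be the event that $s$ or $s'$ holds at $t$. This event involves at most $2d$ distractors and has probability $(2-2^{j-d})2^{-d}$ under uniform values. Hence
$$\Pr[E_t]\ge(2-2^{j-d})2^{-d}\big(1-2d(1-2f)^{d^2}\big).$$
Given all values up to $t$, each later $E_{t'}$ has probability at most $2\beta^d$. So $E_t$ is the last of these events to occur with probability at least $\Pr[E_t](1-2B\beta^d)$. Summing these disjoint possibilities shows that, for large $d$, one of $s,s'$ holds in the block with conditional probability at least

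$$(2-2^{j-d})(1-2/d^2)B2^{-d}.\tag{4}$$

(a) The interval contains $\lfloor\ell/B\rfloor\ge(1-1/d^2)\ell/B$ disjoint blocks. Apply (4) to each in turn.

(b) Read $\lfloor L/B\rfloor$ blocks in order, waiting first for $s_1$. Call a block a success if the awaited state holds in it. After a success, wait for the next state, or for $s_r$ again if none remains. If there are $r$ successes, the chain covers the example.

By (4) with $j=d$, each block is a success with conditional probability at least $\pi=(1-2/d^2)B2^{-d}$. The number $X$ of successes therefore satisfies
$$\Pr[X<r]\le d^r\,\mathbb E\,d^{-X}\le d^r\big(1-(1-1/d)\pi\big)^{\lfloor L/B\rfloor}\le d^r\exp\big(-(1-4/d)L2^{-d}\big).\qquad\square$$

**Proof of Lemma 3.** Generate the distractors from independent uniform variables $\xi_{p,t}\in[0,1]$. Make $p$ true at time 1 if $\xi_{p,1}\le1/2$. At a later time, make it true if $\xi_{p,t}\le\beta$ when it was true before, and if $\xi_{p,t}\le f$ when it was false. Since $f\le\beta$, all truth values are nonincreasing functions of the $\xi_{p,t}$.

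The inequality of Harris (1960) says that increasing events in independent variables all occur with probability at least the product of their probabilities. For (a), apply it to the $\ell$ events "$s$ does not hold at $t$."

For (b), the timeline covers an example only if $s$ holds at some time $t$ and $s'$ holds at some $t'\in\{t,t+1\}$. There are at most $2L$ such events, each of probability $2^{-D}$. None occurs with probability at least $(1-2^{-D})^{2L}\ge\exp(-4L2^{-D})$. □

**Proof of Lemma 4.** Put $y=\ell2^{-d}$, and let $A_s$ be the event that $s$ holds nowhere in the interval. All $A_s$ have the same probability $a$. By Lemma 3(a), $a\ge\exp(-(1+1/d^2)y)$ for large $d$.

Fix $s$. The ratio $\mathbb EZ^2/(\mathbb EZ)^2$ is the average of $\Pr[A_s\cap A_{s'}]/a^2$ over $s'$. Write $j=|s\cap s'|$. The fraction of sets $s'$ with $j\ge i$ is at most $\binom di(d/|Q'|)^i\le(d^2/|Q'|)^i$. There are three ranges.

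1. If $j=0$, the events are independent. These terms contribute at most 1.
2. If $1\le j\le d-\sqrt d$, then $2-2^{j-d}\ge2(1-1/d^2)$ for large $d$. By Lemma 2(a), each ratio is at most $\exp(10y/d^2)\le n^{10/d}$. The contribution is at most $d^2n^{10/d}/|Q'|=o(1)$.
3. If $j>d-\sqrt d$, each ratio is at most $1/a\le n^{(1-\varepsilon+o(1))d}$. The fraction of such $s'$ is at most $n^{-(1-\varepsilon/2-o(1))d}$. The contribution is $o(1)$.

The last assertion of the lemma follows from Chebyshev's inequality. □

**Proof of Lemma 5.** A literal in the first or last state of a survivor is true at the corresponding end of every training example. This happens for some distractor literal with probability at most $4n2^{-m}=o(1)$.

Suppose that two adjacent states mention at least $D$ distractors. Choose $D$ of them, and one occurrence of each. The timeline then implies some $\mathbf{true};s;s';\mathbf{true}$ with $D$ literals on distinct distractors. There are at most $(4n)^D$ timelines of this form. By Lemma 3(b), each survives with probability at most $(4n)^{-2D}$. This proves the first assertion.

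For the count, the pairs of positions $(2,3),(4,5),\dots,(2r,2r+1)$ include all interior states. The distractor literals in a pair can be described by $D$ entries. Each entry names a distractor and says whether it is positive, negative, or absent in each of the two states. This gives at most $(9n)^D$ choices per pair. The relevant literals give at most $3^{k|R|}$ further choices. Each pair mentions fewer than $D$ distractors, so the timeline mentions at most $rD$. □

**Proof of Lemma 8.** There are at most $\binom{L+K}K$ sequences of times as in (1). Fix one and reveal the example in time order. At each point other than the first of its interval, a specified literal must remain false. This has conditional probability $\beta$, and there are at least $L-K$ such points. The upper bound follows.

For the lower bound, take $1=t_0<t_1<\dots<t_K=L+1$. Require that each $\lambda_i$ be false on $[t_{i-1},t_i)$ and, for $i<K$, true at $t_i$. By (1), this event implies that $\Phi$ is violated. The $\binom{L-1}{K-1}$ events of this form are disjoint, because each $t_i$ with $i<K$ is the first time from $t_{i-1}$ onward at which $\lambda_i$ is true.

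At each of $t_0,\dots,t_{K-1}$, the event prescribes at most two distractor values. These are consistent because $\lambda_i\ne\lambda_{i+1}$, so they have conditional probability at least $f^2$. Every other point contributes a factor $\beta$. □

**Proof of Lemma 9.** Call two timelines *interchangeable* if they cover the same models with at most $g$ phases, of any length. Subintervals of such models also have at most $g$ phases. So replacing a consecutive part of a timeline by an interchangeable part gives an interchangeable timeline.

*One distractor literal.* Fix a distractor literal $\lambda$. We first show that the timelines mentioning no other distractor literal fall into boundedly many interchangeability classes.

We use the following consequence of Propositions 2 and 4 of FGS. Let $u,v$ be models. Suppose that a path leads from $(1,1)$ to $(|u|,|v|)$, with each step increasing one or both coordinates by one. Suppose also that, at each point $(i,j)$ of the path, every proposition true in $v$ at $j$ is true in $u$ at $i$. Then every negation-free timeline covering $v$ covers $u$. We apply this with $\lambda$ and the relevant literals regarded as the only propositions.

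The *type* of a model records, for each phase, the relevant values, the first and last values of $\lambda$, and whether $\lambda$ is constant. The number of types is bounded in terms of $g$ and $|R|$. Let $u,v$ have the same type. We build a path through each pair of corresponding phases and join these paths by diagonal steps.

If $\lambda$ is constant in the phase, any path works. Otherwise, choose a time $i^*$ in the phase of $u$ at which $\lambda$ is true, and a time $j^*$ in the phase of $v$ at which it is false.

- If $\lambda$ is initially false, advance in $u$ to $i^*$ and then in $v$ to $j^*$.
- If $\lambda$ is initially true, advance in $v$ to $j^*$ and then in $u$ to $i^*$.

At every point visited, $\lambda$ is false in $v$ or true in $u$. The same construction, run backward from the ends of the phases, completes the path.

Exchanging $u$ and $v$ shows that the timelines in question cannot distinguish models of the same type. Their number of classes is therefore bounded.

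*General timelines.* Suppose that the distractor word has fewer than $K$ letters. Make each state with at least two distractor literals a separate piece. Cut each remaining run of states, from left to right, into longest pieces that mention at most one distractor literal.

Each state of the first kind, and each cut within a run, accounts for a different change of letter in the distractor word. So there are at most $2K$ pieces. The distractor literals of a piece, if it has any, occupy an interval of positions in the word. The endpoints of these intervals form a nondecreasing sequence of at most $4K$ numbers in $[1,K]$.

There are at most $(2n+1)^K$ choices for the word. There are $2^{O(K)}$ choices for the number of pieces, for which pieces mention distractors, and for the endpoints. Given these data, a piece of the first kind has at most $3^{|R|}$ possibilities. Every other piece has boundedly many up to interchangeability. The product is at most $(C_0n)^K$. □
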